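# INSTANCE OPTIMALITY AND THE NULL SPACE PROPERTY: A PROOF WITHOUT MINIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peleg, Gribonval and Davies showed that a finite union of subspaces admits an instance optimal decoder if and only if the measurement matrix has a generalized null space property, with constants differing by a factor of at most 2. We give a simpler proof. Instance optimality asks that certain balls have a common point. Under the null space property, any finitely many of these balls contain the center of the smallest one, and compactness finishes the argument. The proof needs no best approximation, no minimization decoder and no structure on the model, so it gives the same constants for every model set. We also observe that the factor 2 drops to 1 for Euclidean norms and cannot be improved in general.

***Index Terms*—** Instance optimality, null space property, union of subspaces, finite intersection property

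## 1. INTRODUCTION

Suppose that a signal $\mathbf x\in\mathbf R^d$ is observed through a matrix $\mathbf M$, and that we wish to estimate a linear image $\mathbf{Ax}$ of it. A decoder $\Delta$ is called *instance optimal* for a model $\Sigma\subseteq\mathbf R^d$ if its error on each signal is at most a fixed multiple of

$$d(\mathbf x,\Sigma)_Y=\inf_{\mathbf s\in\Sigma}\|\mathbf x-\mathbf s\|_Y. \tag{1}$$

For sparse vectors and $\mathbf A=\mathbf I$, Cohen, Dahmen and DeVore [1] characterized the existence of such a decoder by a null space property (NSP) of $\mathbf M$; see also [2, Ch. 11]. The main theorem of Peleg, Gribonval and Davies [3, Thm. 1] does the same for any matrix $\mathbf A$ and any finite union of subspaces (UoS). These proofs all analyze the decoder

$$\Delta(\mathbf y)=\mathbf A\,\operatorname*{Argmin}_{\mathbf z:\ \mathbf{Mz}=\mathbf y}\ d(\mathbf z,\Sigma)_Y. \tag{2}$$

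The minimization is over an unbounded set, so a complete proof must show that it has a solution. This point is left implicit in [3] and is treated by Bourrier *et al* [4, App. A].

The same difficulty appears in later generalizations. For arbitrary models in possibly infinite-dimensional spaces, [4, Thm. 2] either assumes that the minimum is attained or adds a term $\delta>0$ to the error bound. Keriven and Gribonval [5] give a short proof of a related equivalence with a lower restricted isometry property, and they face the same alternative.

Here we read instance optimality as a statement about intersecting balls, which makes Eq. (2) unnecessary. The underlying geometric idea is classical: pairwise intersecting balls in a finite-dimensional normed space have a common point once their radii are doubled. It belongs to Grünbaum's theory of expansion constants [6]. Its equal-radius case is the comparison of radius and diameter familiar in optimal recovery, see for example [7, Thm. 3.4]. Our contribution is to apply this idea to the theorem of [3], which to our knowledge has not been done before.

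Section 2 contains the entire proof and compares it with the earlier one. The two short sections after it concern the constant and are not needed for the proof: Section 3 treats Euclidean norms, and Section 4 shows that the factor 2 is sharp.

## 2. THE NULL SPACE PROPERTY AND INTERSECTIONS OF BALLS

Throughout, $\mathbf M\in\mathbf R^{m\times d}$ and $\mathbf A\in\mathbf R^{n\times d}$ are matrices, $\|\cdot\|_X$ is a norm on $\mathbf R^n$, and $\|\cdot\|_Y$ is a norm or merely a seminorm on $\mathbf R^d$. We write $\Sigma-\Sigma=\{\mathbf t-\mathbf s:\ \mathbf s,\mathbf t\in\Sigma\}$.

**Theorem 1.** *Let $\Sigma\subseteq\mathbf R^d$ be nonempty, and consider the following properties with constants $C,C'\ge0$.*

*I. Instance optimality: some decoder $\Delta:\mathbf R^m\to\mathbf R^n$ satisfies*

$$\|\Delta(\mathbf{Mx})-\mathbf{Ax}\|_X\le C\,d(\mathbf x,\Sigma)_Y,\quad\forall\mathbf x\in\mathbf R^d. \tag{3}$$

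*II. Generalized NSP:*

$$\|\mathbf{Ah}\|_X\le C'\,d(\mathbf h,\Sigma-\Sigma)_Y,\quad\forall\mathbf h\in\operatorname{Ker}\mathbf M. \tag{4}$$

*Then I implies II with $C'=C$, and II implies I with $C=2C'$.*

A UoS is symmetric, so it satisfies $\Sigma-\Sigma=\Sigma+\Sigma$. For such a model the statement is exactly [3, Thm. 1], with the same constants. The choice $\|\cdot\|_Y=\|\mathbf A(\cdot)\|_{Y'}$, which is only a seminorm when $\mathbf A$ is not injective, gives [3, Cor. 1]:

**Corollary 1.** *For any norm $Y'$ on $\mathbf R^n$, Theorem 1 holds with the distances in Eqs. (3) and (4) replaced by $d(\mathbf{Ax},\mathbf A\Sigma)_{Y'}$ and $d(\mathbf{Ah},\mathbf A\Sigma-\mathbf A\Sigma)_{Y'}$.*

*Proof of Theorem 1.* For $\mathbf x\in\mathbf R^d$ and $\mathbf s\in\Sigma$, let $B(\mathbf x,\mathbf s)$ be the closed $X$-ball with center $\mathbf{Ax}$ and radius $C\|\mathbf x-\mathbf s\|_Y$. Call it a ball *over* $\mathbf{Mx}$. Eq. (3) says precisely that each $\Delta(\mathbf y)$ lies in all the balls over $\mathbf y$.

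Assume I, and let $\mathbf h\in\operatorname{Ker}\mathbf M$ and $\mathbf s,\mathbf t\in\Sigma$. The balls $B(\mathbf s,\mathbf s)=\{\mathbf{As}\}$ and $B(\mathbf s+\mathbf h,\mathbf t)$ are both over $\mathbf{Ms}$, so they meet. This means that $\|\mathbf{Ah}\|_X\le C\|\mathbf h-(\mathbf t-\mathbf s)\|_Y$, which is II.

Assume II, and let $C=2C'$. If $B(\mathbf x,\mathbf s)$ and $B(\mathbf x',\mathbf s')$ are over the same $\mathbf y$, then $\mathbf x-\mathbf x'\in\operatorname{Ker}\mathbf M$, so

$$\|\mathbf{Ax}-\mathbf{Ax}'\|_X\le C'\|(\mathbf x-\mathbf x')-(\mathbf s-\mathbf s')\|_Y\le C\max\{\|\mathbf x-\mathbf s\|_Y,\|\mathbf x'-\mathbf s'\|_Y\}. \tag{5}$$

Thus the larger ball contains the center of the smaller. Any finitely many balls over $\mathbf y$ therefore share a point, namely the center of a smallest one. Since the balls are compact, all the balls over $\mathbf y$ share a point, and we take it as $\Delta(\mathbf y)$. Outside the range of $\mathbf M$, put $\Delta=0$. □

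The argument of [1, 3] is already brief, so we spell out what has been saved. It rests on three auxiliary steps, and none of them appears above.

1. *Best approximation of a null vector.* To prove necessity, [3, Eqs. (8)–(9)] takes a best approximation of $\mathbf h$ in $\Sigma+\Sigma$, splits $\mathbf h$ into three parts and follows them through the decoder. Here the NSP is read off from the fact that two balls meet.
2. *Subadditivity of the distances.* Sufficiency relies on the inequality $d(\mathbf x-\mathbf x',\Sigma+\Sigma)_Y\le d(\mathbf x,\Sigma)_Y+d(\mathbf x',\Sigma)_Y$, derived in [3, Eq. (11)]. Indexing the balls by pairs $(\mathbf x,\mathbf s)$ removes all computation with infima.
3. *Solvability of Eq. (2).* This step depends on the geometry of $\Sigma$ and needs its own argument [4, App. A]. Here we only pick the least of finitely many radii. The sole outside fact is that a family of compact subsets of $\mathbf R^n$ has a common point whenever each finite subfamily has one.

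Two ideas of [1] remain: one compares signals that have equal measurements, and the factor 2 comes from the triangle inequality. The classical decoder is also visible in the proof. If there is a smallest ball over $\mathbf y$, then by Eq. (5) its center is a valid output, and for $C>0$ this center is a value of Eq. (2).

The third step is not being carried out in disguise, because it can fail under the hypotheses of Theorem 1. Take Euclidean norms, $\Sigma=\{(t,e^t,0):t\in\mathbf R\}$, $\mathbf{Mx}=x_2$ and $\mathbf{Ax}=x_3$. Since $\Sigma-\Sigma$ lies in the plane $x_3=0$, Eq. (4) holds with $C'=1$. On the plane $\mathbf{Mx}=0$, however, the distance to $\Sigma$ is positive and has infimum zero, so Eq. (2) has no solution. Theorem 1 thus shows that, for norms in finite dimension, neither the attainment assumption nor the term $\delta$ in [4, Thm. 2] is needed.

## 3. THE EUCLIDEAN CASE

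The factor 2 enters only through the second inequality in Eq. (5). For Euclidean norms that inequality can be replaced by Kirszbraun's theorem [8]: every $L$-Lipschitz map from a subset of $(\mathbf R^d,\ell_2)$ to $(\mathbf R^n,\ell_2)$ extends to an $L$-Lipschitz map on all of $\mathbf R^d$. Lipschitz extension has been used to construct decoders by Cohen *et al* [9]. When $\Sigma$ is a single subspace and $\mathbf A=\mathbf I$, the conclusion below is known from data assimilation [10].

**Proposition 1.** *If $X=Y=\ell_2$, then I and II are equivalent with $C=C'$.*

*Proof.* By Theorem 1 it suffices to derive I from II. Fix $\mathbf y$ in the range of $\mathbf M$. The first inequality in Eq. (5) shows that $\mathbf x-\mathbf s\mapsto\mathbf{Ax}$ is a well-defined $C'$-Lipschitz map on $\{\mathbf x-\mathbf s:\ \mathbf{Mx}=\mathbf y,\ \mathbf s\in\Sigma\}$. Let $F$ be a $C'$-Lipschitz extension to $\mathbf R^d$, and put $\Delta(\mathbf y)=F(0)$. Whenever $\mathbf{Mx}=\mathbf y$ and $\mathbf s\in\Sigma$,

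$$\|\Delta(\mathbf y)-\mathbf{Ax}\|_2=\|F(0)-F(\mathbf x-\mathbf s)\|_2\le C'\|\mathbf x-\mathbf s\|_2, \tag{6}$$

which gives Eq. (3) with $C=C'$. □

## 4. SHARPNESS OF THE FACTOR 2

For general norms, no other proof can improve the factor in Theorem 1. The following example adapts the simplex, which is the standard extremal set for the ratio of radius to diameter in normed spaces [11].

**Proposition 2.** *Let $d\ge2$, $\Sigma=\{0\}$, $\mathbf A=\mathbf I$, $\mathbf M=(1,\dots,1)$, $Y=\ell_1$ and $\|\mathbf v\|_X=\|\mathbf v\|_1+|\mathbf{Mv}|$. Then II holds with $C'=1$, while I requires $C\ge2-2/d$.*

*Proof.* The two norms agree on $\operatorname{Ker}\mathbf M$, which gives II. Assume I, let $u_i$ be a smallest coordinate of $\mathbf u=\Delta(1)$, and put $\mathbf v=\mathbf u-\mathbf e_i$, where $\mathbf e_i$ is the $i$-th canonical basis vector. Eq. (3) for the signal $\mathbf e_i$ gives $C\ge\|\mathbf v\|_X$. Hence

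$$C\ge\sum_j(|v_j|-v_j)\ge2(1-u_i),\qquad C\ge\sum_j(|v_j|+v_j)\ge2(d-1)u_i. \tag{7}$$

The first bound proves the claim if $u_i\le1/d$, and the second proves it otherwise. □

## 5. CONCLUSIONS

The equivalence in [3] between instance optimality and the generalized NSP follows from one triangle inequality and the compactness of balls. The union-of-subspaces structure plays no part in it, and the same constants hold for all model sets. The factor 2 between the constants is best possible in general, and it disappears when both norms are Euclidean.
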